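# MAXIMUM-CARDINALITY CAPACITATED b-MATCHING IN ALMOST-LINEAR TIME

Claude

*Autonomous unpublished manuscript*

## CONTENTS

1. Introduction
2. Concepts from Bidirected Graphs
3. The Linear Programming Problem
4. Balanced Flows
5. Vertex-Clusters
6. The Phase Algorithm
7. Integer Programming in an Undirected Graph
8. The Degree-Constrained Subgraph Problem
9. References

## 1. Introduction

The subject of this paper is the integer program

$$\text{(J)}\qquad \text{minimize } \sum_v y_v \quad\text{subject to}\quad Ax+y=b,\quad 0\le x\le u,\quad y\ge 0,\quad x \text{ integer}.$$

Each column of $A$ is an edge of an undirected graph (two entries $+1$) or a slack (one entry $\pm1$). The vectors $b\ge0$ and $u>0$ are integer, and entries of $u$ may be infinite. Let $n$ be the number of rows, $m$ the number of rows and columns together, and $U\ge2$ a bound on the finite data. Johnson [10, Theorems 7 and 8] solved (J) in at most $2n\sum_v b_v$ iterations. He also showed that one added inequality makes the integer solution optimal for the linear program.

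We obtain both the solution and the inequality **deterministically in time $m^{1+o(1)}\log U$**. The algorithm solves one maximum flow problem, which gives the linear programming optimum. Apart from $O(m)$ arithmetic operations, the rest takes time $m^{1+o(1)}$ however large the capacities are. The same bound follows for maximum capacitated $b$-matchings and maximum integer bidirected flows. Costs on the $y_v$ are treated in Section 8. Costs on the edges are not treated.

For arbitrary capacities, Gabow [7] gave the bound $O(nm\log n)$. Anstee [1] and Goldberg and Karzanov [9] use one maximum flow followed by $O(n)$ augmentations. This leads to $O(nm)$, the best earlier bound that I know. More is known for unit capacities. Micali and Vazirani [14] find a maximum matching in time $O(m\sqrt n)$, and Li, Li and Zhang [12] do so in randomized time $n^{2+o(1)}$. A preprint of OpenAI [15] gives randomized time $m^{1+o(1)}$ for matchings and for $f$-factors of simple graphs. Expanding capacities into unit edges does not carry that bound over to (J), since the size of the graph then grows with the capacities.

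The closest work is [15], and the plan of our phases comes from it. That plan is to reserve for each explored vertex a small fraction of an unmatched unit, to move these fractions by minimum-ratio cycles, and to grow only where there is a surplus. Shrinking minimal tight sets, charging discarded vertices to gains, and locking flow during a local search are also from [15].

Three things differ here. No integral assignment is maintained and no augmenting path is traced, which lets us handle arbitrary capacities. One potential function, with ball growing as in [11], replaces the hierarchy of ledgers in [15]. Tight sets are found deterministically, from the gap between cut values 1 and 2. No result of [15] is assumed. The two algorithms that we use without proof are stated as Facts A and B.

## 2. Concepts from Bidirected Graphs

**Definitions:**

*Vertices, Edges, Ends:* Following Edmonds and Johnson [6], let $A$ be any integer matrix in which the absolute values in each column sum to 1 or 2. Rows are vertices and columns are edges. An entry $\pm1$ is an end of the edge, with that sign. An entry $\pm2$ is two ends, and the edge is then a loop. The edges with exactly one end in a vertex set $B$ form $\delta(B)$. For a vector $z$ and a set $S$, write $z(S)=\sum_{i\in S}z_i$.

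*Solution, Defect, Gap:* Let $b$ be integer, and let $l<u$ be integer or infinite bounds. A solution is an integer $x$ with $l\le x\le u$. Its defect vector is $y=b-Ax$. We consider the problem

$$\text{(1)}\qquad \text{minimize } D(x)=\|b-Ax\|_1 \text{ over all solutions.}$$

The minimum is $D^*$, and $D(x)-D^*$ is the gap of $x$. As before, $m$ counts rows and columns, and $U$ bounds the absolute values of the finite data.

*Barrier:* Let $\sigma\in\{0,\pm1\}^V$ and $\gamma=-A^{T}\sigma$. Put $\hat x_e=l_e$ if $\gamma_e>0$ and $\hat x_e=u_e$ if $\gamma_e<0$, and suppose these numbers are finite. Let $\mathcal B$ be a family of disjoint vertex sets on which $\sigma=0$. The pair $(\sigma,\mathcal B)$ is a barrier if, for each $B\in\mathcal B$, every $e\in\delta(B)$ has $\gamma_e\ne0$ and $b(B)+\hat x(\delta(B))$ is odd. Its value is
$$\sigma^Tb+\sum_{\gamma_e\neq0}\gamma_e\hat x_e+|\mathcal B|.$$

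The next two lemmas are forms of classical facts [9, 16].

**Lemma 1** If a solution $x$ is not optimal, there is a solution $x'$ with $\|x'-x\|_\infty\le2$ whose defect vector arises from that of $x$ by one or two unit changes toward zero.

*Proof:* Let $x^*$ be optimal and $d=x^*-x$. Take $|d_e|$ copies of each edge, multiplying the signs of the ends by the sign of $d_e$. At each vertex pair as many positive ends with negative ends as possible. The copies form paths and cycles, and so $d=\sum z_i$ with each $x+z_i$ a solution. Also $\|Az_i\|_1\le2$, and $Az_i$ agrees in sign with $Ad$. Convexity gives
$$0>D(x^*)-D(x)\ge\sum_i\big(D(x+z_i)-D(x)\big),$$
so some path lowers $D$. If it traverses an edge twice in the same direction, cut out the closed segment starting with the first traversal and ending just before the second. This leaves $Az_i$ unchanged. Eventually each edge is used at most twice. Since at most two unit changes together lower $D$, each is toward zero. ∎

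**Lemma 2** The value of a barrier is at most $D(x)$ for every solution $x$. Equality holds if, and only if:

- (a) $\sigma_vy_v=|y_v|$ for each $v$ in no set of $\mathcal B$;
- (b) $x_e=\hat x_e$ whenever $\gamma_e\ne0$ and $e$ is in no $\delta(B)$;
- (c) for each $B\in\mathcal B$, the number $\theta_B=\sum_{v\in B}|y_v|+\sum_{e\in\delta(B)}|x_e-\hat x_e|$ equals 1.

*Proof:* An edge of $\delta(B)$ has its other end where $\sigma\ne0$. Thus it has $|\gamma_e|=1$ and lies in no other $\delta(B')$. From $\sigma^Ty=\sigma^Tb+\gamma^Tx$ we get, even for real $x$ within the bounds,

$$\text{(2)}\qquad D(x)\ \ge\ \sigma^Ty+\sum_{B}\sum_{v\in B}|y_v|\ \ge\ \text{value}+\sum_B(\theta_B-1).$$

These are equalities exactly under (a) and (b). For integer $x$, each $\theta_B$ has the parity of $b(B)+\hat x(\delta(B))$, so $\theta_B\ge1$. ∎

## 3. The Linear Programming Problem

**Fact A** [2, Theorem 1.1] In a network of size $k$, with integer capacities and demands bounded by $U$ and integer costs bounded by $U'\ge2$, an integer minimum-cost flow can be found deterministically in time $k^{1+o(1)}\log U\log U'$. This includes maximum flows and minimum cuts.

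Call an instance of (1) *small*, with parameter $N\ge2$, if it has at most $N$ vertices, no loops, at most three ends at each vertex, $-N\le l<u\le N$, and $|b_v|\le4N$.

**Lemma 3** One maximum flow computation gives a solution of gap at most $m$. Given any solution of gap at most $m$, $O(m)$ operations reduce (1) to a small instance with $N=2m$ in which $0$ is a solution with the same gap.

*Proof:* Form a directed network with vertices $v^+,v^-$, having right-hand sides $b_v,-b_v$, and a vertex $o$ with right-hand side 0. An edge with an end of sign $\alpha$ at $v$ and an end of sign $\alpha'$ at $w$ gives two variables with its bounds:

- $x'_e$ has coefficient $+1$ at $v^{\alpha}$ and $-1$ at $w^{-\alpha'}$;
- $x''_e$ has coefficient $-1$ at $v^{-\alpha}$ and $+1$ at $w^{\alpha'}$.

If there is no second end, use $o$ for both copies of $w$. The total defect of this network is minimized by one maximum flow from surpluses to shortages, starting from any integer vector within the bounds. Taking $x'=x''$ shows that the minimum is at most $2D^*$. Subtracting row $v^-$ from row $v^+$ shows that a minimizer has $D((x'+x'')/2)\le D^*$. Rounding $(x'+x'')/2$ down raises $D$ by at most $m$.

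Now replace each vertex by a path with one copy for each end at that vertex (an isolated vertex stays as it is). Put $b_v$ on the first copy. The path edges have signs $+,-$ and no bounds. They can gather the whole defect on the first copy, so the problem is unchanged. Translate the given solution to 0. By Lemma 1 we may intersect all bounds with $[-2m,2m]$. Then $|(Ax)_v|\le6m$, so clipping $b_v$ to $[-8m,8m]$ changes $D$ only by a constant. ∎

## 4. Balanced Flows

We use the fully dynamic minimum-ratio cycle structure of Chen, Kyng, Liu, Meierhans and Probst Gutenberg, together with their method of maintaining the flow.

**Fact B** [3, Section 3] For a size bound $M$ there are $\kappa=M^{-o(1)}\le\frac14$ and a deterministic data structure as follows. It holds a network of size at most $M$ whose arcs have lengths $\lambda_e>0$, gradients $g_e$ and flows $f_e$, all of polylogarithmically many bits. Arcs can be inserted and deleted, and flows can be read. Fix $\varepsilon=M^{-o(1)}\le1$. A *step* does one of two things.

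- It certifies that $g(Z)\ge-\lambda(Z)/4$ for every cycle $Z$. Here an arc traversed backward contributes $-g_e$ and $\lambda_e$.
- It adds to $f$ a circulation $\Delta$ with $g^T\Delta=-\kappa\varepsilon$ and $\sum\lambda_e|\Delta_e|\le\varepsilon$.

After a step it lists some arcs, including all with $\lambda_e|f_e-\bar f_e|>\varepsilon$, where $\bar f_e$ is the flow when $e$ was last inserted or listed. Any $t$ steps list $tM^{o(1)}$ arcs in all. Any $t\le M^{O(1)}$ operations take time $(M+t)M^{o(1)}$.

As in [3], lengths, gradients and step sizes are rounded in fixed point. Rounding the amount sent around a cycle preserves conservation, and the estimates below leave room for the errors.

**Definitions:**

*Bounded Arc:* A bounded arc has bounds $f^-\le f^+$ with $f^+-f^-+2\le Q$. Its residual is $f^+-f$ in the forward direction and $f-f^-$ in the backward direction. Each residual $r$ must exceed $-1$, and contributes the positive cost
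$$\chi(r)=\frac1{1+r}+\ln\frac Q{1+r}.$$
Note that $\chi(r)\le1+\ln Q$ for $r\ge0$.

*Free Arc:* A free arc has no bounds. Its cost is non-negative at all flows that occur. The derivative of the cost is $P$-Lipschitz and at most $P$ in absolute value.

*Balanced Flow:* Let $\Phi$ be the total cost. The flow is balanced if every cycle that uses bounded arcs only in directions of positive residual satisfies

$$\text{(3)}\qquad \sum_{\text{bounded}}\frac2r+\sum_{\text{free}}\big(1+\text{derivative of the cost in the direction of travel}\big)\ \ge0 .$$

The next lemma is the potential argument of [4]; see also [13].

**Lemma 4** Let $Q\le M^{O(1)}$ and $1\le P\le(\log M)^{O(1)}$. Starting from an empty network, consider at most $M$ insertions, deletions, readings and requests to balance. Suppose that the rises of $\Phi$ before and between the requests total at most $M$. Then in total time $M^{1+o(1)}$ each request can be met by adding a circulation that does not increase $\Phi$.

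Within this time we can keep an explicit *recorded* flow on every arc. On a free arc it is correct within $0.01$. On a bounded arc each $1+r$ is within one per cent of its recorded value.

*Proof:* Put $\tau(r)=-\chi'(r)=(1+r)^{-1}+(1+r)^{-2}$. A bounded arc with forward residual $r$ and backward residual $r'$ has derivative $\tau(r)-\tau(r')$. Give it length $\tau(r)+\tau(r')$. Give free arcs length 1. Since $1/M\le1+r\le Q$, all lengths and their inverses are polynomially bounded.

Apply Fact B with $\varepsilon=\kappa/(50P)$. Use the lengths and derivatives at the recorded flows $\bar f_e$, and renew them whenever an arc is listed. This gives the stated accuracy.

Throughout a step, $\lambda_e|f_e-\bar f_e|\le2\varepsilon$. So each $1+r$ is within a factor $1\pm2\varepsilon$ of its recorded value, and each $\tau(r)$ within a factor $1\pm5\varepsilon$. On arcs of either kind, the true derivative and length therefore differ from the stored ones by at most $\kappa\lambda_e/10$. Hence a step that adds a circulation lowers $\Phi$ by at least $0.9\kappa\varepsilon$. There are $M^{1+o(1)}$ such steps.

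To balance, take steps until the certificate is given. Then the true derivative plus the true length is non-negative on every cycle. A bounded arc traversed with residual $r>0$ contributes $2\tau(r)\le2/r$, which proves (3). ∎

From now on, *distance* is measured along directions of positive residual $r$, each having length $1/r$.

**Lemma 5** Let $T_t$ be the set of vertices whose distance to a set $T$ is at most $t$. Suppose at most $k$ directed arcs have their heads in $T_{t_1}$, and $0\le t_0<t_1$. Then for some $t\in[t_0,t_1]$ the residuals entering $T_t$ total at most $k/(t_1-t_0)$. The same holds with all directions reversed.

*Proof:* An arc of residual $r>0$ enters $T_t$ only for $t$ in an interval of length at most $1/r$. Integrate over $t$. ∎

**Lemma 6** Let a directed graph have non-negative capacities, out-degrees at most 2, a source $z$ and a sink $t$. Suppose the arcs leaving a vertex are supplied on request. A *cut* is a vertex set containing $z$ but not $t$. Given an integer $K\ge2$ and $\Lambda>0$, we can find a set $S$ of $O(K)$ vertices, with $O(K)$ requests and $K^{1+o(1)}$ time, having the following property. If some cut has at most $K$ vertices and capacity at most $1.5\Lambda$, then some cut contained in $S$ has capacity less than $2\Lambda$.

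*Proof:* Scale so that $\Lambda=10^4K$, and truncate capacities at $2\Lambda$. Begin with $S=\{z\}$. The working network contains:

- the arcs with tails in $S$, with lower bound 0 and their capacities as upper bounds;
- for each head $v\ne z,t$ of these arcs, a *drain* $v\to t$ with bounds $[0,200]$;
- a return path, consisting of an arc $t\to t'$ with bounds $[0,2\Lambda]$ and a free arc $t'\to z$ of cost $10(2\Lambda+1-f)$.

All arcs are inserted with flow 0, so the flow is always a circulation. Balance. If the drain of some $v\notin S$ has recorded flow at least 110, put $v$ in $S$, raise the lower bound of its drain to 100, insert the new arcs, and repeat. Otherwise stop.

Let $\varphi<2\Lambda+1$ be the return flow. There are $|S|-1$ drains carrying more than 99. At most $2|S|$ other arcs enter $t$, each carrying more than $-1$. Hence $|S|\le\Lambda/40$. Apart from the return path there are at most $4|S|\le\Lambda/10$ arcs. Lemma 4 applies with $M=O(K\log K)$.

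Suppose the cut of the hypothesis exists. Conservation across it gives
$$\varphi\le1.5\Lambda+200K+\Lambda/10=1.62\Lambda.$$
At the end, the arc $t\to t'$ and the drains of vertices outside $S$ thus have forward residual at least 1. Disregard the return path in measuring distances. A path of length $d$ from $z$ to its first vertex outside $S$ extends to a cycle through $t$ and $t'$, and (3) gives $2d+2+2+1-10\ge0$. So $d>2$.

By Lemma 5, for some ball of radius at most 2 about $z$, the leaving residuals total at most $\Lambda/10$. This ball lies in $S$. The bounded arcs entering it have lower bound 0, so its capacity is at most $\varphi+\Lambda/10<2\Lambda$. ∎

## 5. Vertex-Clusters

In this section and the next, the instance is small and $x$ is the current solution. Vertex-clusters play the part of the blossoms of [5]; the name is from [10].

**Definitions:**

*Vertex-Cluster, Opening:* A vertex set $B$ is a vertex-cluster, or cluster, if the following holds with $x$ fixed on $\delta(B)$. For each $v\in B$ and $\eta=\pm1$, the edges with two ends in $B$ can be given integer values within their bounds so that the defect is $\eta$ at $v$ and 0 elsewhere in $B$. Finding such values is *opening* $B$ at $(v,\eta)$. Until then these edges are ignored. If one edge of $\delta(B)$ is changed by one unit, $B$ can be opened so as to have no defect.

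*Node, Supply, Weight:* We keep a family $\mathcal N$ of disjoint nodes. A node is either a cluster, with supply $\beta=1$, or a *signed vertex* $v$, with a sign $\sigma_v$ and supply $\beta_v=\sigma_vy_v$. The latter may be negative. The weight $w$ of a node is its number of vertices. Vertices in no node are *outside*, and they will always have defect 0.

*Move:* A move changes one $x_e$ by $\pm1$ within its bounds. At a signed vertex it *takes* if it lowers the supply, and *gives* if it raises it. At a cluster it always takes. A move is *closing* if it takes at each of its one or two ends. It is *growing* if it takes at one end and the other end is outside.

*Link:* An edge is a link if some move on it takes at one end and gives at the other. A link is a pair of opposite arcs between nodes. Between signed vertices, the capacity $c$ of an arc is the number of times the move taking from its tail can be made. Between a cluster and a signed vertex, the arc leaving the cluster is assigned capacity 2 and the other arc capacity 0. Every link has a signed end, so $k$ nodes span at most $3k$ links.

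For a set $X$ of nodes, let $\mathrm{in}(X)$ be the arcs entering it, and put
$$h(X)=\beta(X)+c(\mathrm{in}(X)).$$
This function is submodular. By Gale's theorem [8], for an integer vector $t$, some integer flow leaves at least $t_d$ units at every node $d$ if, and only if, $t(Y)\le h(Y)$ for all $Y$.

To *saturate* an arc between signed vertices is to make its move $c$ times. This leaves $h$ unchanged. Call $X$ *closed* if no link joins it to a cluster not in $X$. All arcs of positive capacity entering a closed set can be saturated, after which $\beta(X)=h(X)$.

Suppose $h\ge1$ on non-empty sets, and a closing move has ends in two nodes $i,j$. Call $X$ *tight* if $i,j\in X$ and $h(X)=1$. By submodularity, tight sets are closed under intersection. So if there is one, there is a least one.

**Lemma 7** The least tight set $X$ is closed. After its entering arcs are saturated, its vertices form a cluster $B$. If all clusters are formed in this way, $B$ can be opened in time $w(B)N^{o(1)}$.

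*Proof:* If a cluster $B'\notin X$ were linked to $X$, then $h(X\cup\{B'\})\le1+1-2=0$. So $X$ is closed. After saturation it has total supply 1 and no entering capacity. Store this network and the closing move.

Let $(v,\eta)$ be given. If $v$ is in a cluster of $X$, or $v$ is signed and $\eta=\sigma_v$, find a flow in $X$ leaving one unit at the node of $v$ and none elsewhere. It exists because $h\ge1$.

Otherwise $v$ is signed and $\eta=-\sigma_v$. Find a flow leaving $t=\mathbf 1_i+\mathbf 1_j-\mathbf 1_v$, and then make the closing move. This flow exists: if $t(Y)=2$, then $Y$ is a proper subset of $X$ containing $i$ and $j$, so $h(Y)\ge2$.

A cluster of $X$ has one unit and can receive none. Hence either exactly one move is made on its boundary, or none is made and it contains $v$. In particular all moves respect the bounds. Open these clusters recursively.

The stored networks within $B$ have total size $O(w(B))$, and each needs one maximum flow. A depth-first numbering of the vertices lets us locate the node containing $v$ by binary search. ∎

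Replacing $X$ by $B$ is called *shrinking*. If a closing move is instead made in $x$, the supply at each of its ends falls by 1. A cluster at such an end then has supply 0 and is *spent*. Its links are left as they were until it is released by the next lemma.

**Lemma 8** Let $Z$ be closed, with $h(Y)\ge0$ for all $Y\subseteq Z$. It may contain spent clusters. In time $w(Z)N^{o(1)}$ we can saturate the arcs entering $Z$ and change $x$ within $Z$ so that the absolute defects of its vertices total $h(Z)$.

*Proof:* After saturation, Gale's theorem gives a flow within $Z$ leaving a non-negative amount at each node. These amounts total $h(Z)$. Make the corresponding moves. Open with no defect each cluster that is spent or has sent out its unit. Open the others arbitrarily. ∎

To *release* $Z$ is to apply Lemma 8, change $b$ so that the defects in $Z$ become 0, and declare its vertices outside. Let $\omega$ be the sum of $h(Z)$ over the releases so far. It bounds the change in $b$ in the 1-norm.

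## 6. The Phase Algorithm

A phase is given a solution and an integer $F$ with $1\le F\le N$. Put
$$C=20000,\qquad L=C\lceil N/F\rceil,\qquad Q=2NL+2,\qquad P=10^6\lceil\ln Q\rceil .$$

Along with $x$ we keep a fractional flow on the links, measured in units of $1/L$. Each link is a bounded arc. If its capacities are $c,c'$, its residuals satisfy $r+r'=L(c+c')$. The *stock* of a node $d$ is $s_d=Lh(\{d\})-r(\mathrm{in}(d))$. Summing gives

$$\text{(4)}\qquad Lh(X)=s(X)+r(\mathrm{in}(X)).$$

Saturating an arc is understood to leave all residuals, and hence all stocks, unchanged.

The stock is carried by a free arc from $d$ to one extra vertex, so adding a circulation preserves (4). This arc costs $P\pi(s_d,w_d)$, where

$$\pi(s,w)=\max_{0\le p\le1}\,(80\sqrt p\,w-ps)=\begin{cases}80w-s,& s\le40w,\\ 1600w^2/s,& s\ge40w.\end{cases}$$

The function $\pi$ is positive and subadditive. The *price* $p_d=-\partial\pi/\partial s$ is 1 in the first case and $(40w_d/s_d)^2$ in the second. Closing a path through the extra vertex, we see from (3) that a balanced flow has

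$$\text{(5)}\qquad p_d\ \ge\ p_{d'}-\frac{2\,\mathrm{dist}(d,d')+2}{P}.$$

A node is *poor* if its recorded stock is at most $40w_d-1$, and *rich* if its recorded stock is at least $6400w_d+1$. Poor nodes have price 1. All other nodes have $s_d\ge38w_d$. At most $3w(X)$ arcs enter $X$, so when no node is poor, (4) gives

$$\text{(6)}\qquad Lh(X)\ge35\,w(X).$$

In that case $h\ge1$ on non-empty sets, and a tight set has fewer than $L$ nodes.

To *detach* $X$ is to delete it from the network of nodes, lowering the supply at the tail of each entering arc by the capacity of that arc. The stock at the tail falls by the residual of the arc, and $h(Y)$ is replaced by $h(Y\cup X)-h(X)$. Detaching does not yet change $x$.

### Phase Algorithm

**Step 0:** Make each vertex with $y_v\ne0$ a signed vertex, with the sign of $y_v$. Give every arc the residual $Lc$. Set $\nu=0$.

**Step 1:** Balance. While there is a poor node, detach the set given by Lemma 9 below and balance again. Then release the union $Z$ of the sets just detached, using the supplies and capacities from before they were detached.

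**Step 2:** If $\nu\ge F/C$, release all nodes and stop with *success*.

**Step 3:** If there is no closing move, go to Step 4. Otherwise choose one.

- (a) If it has two ends and there is a tight set, shrink the least tight set. Arcs entering the set keep their residuals. A newly created link gets residual 0 on its entering arc. On each link of the new cluster the two residuals total $2L$.
- (b) Otherwise make the move and increase $\nu$ by 1.

Return to Step 1.

**Step 4:** If no growing move takes from a rich node, stop with *failure*. Otherwise choose one, and sign its outside end $v$ so that the move gives at $v$. Do not make the move. Insert the links at $v$ with residuals $Lc$, and send 3200 units of stock to $v$ along the edge of the move. Return to Step 1.

The two searches used by the algorithm are supplied first.

**Lemma 9** Given a poor node in a balanced flow, we can find a non-empty set $X$ with $r(\mathrm{in}(X))\le w(X)$ and $s_d\le80w_d$ for all $d\in X$. This takes $O(w(X))$ readings and $O(w(X)\log N)$ further time.

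*Proof:* Let $T_t$ be the nodes at distance at most $t$ to the poor node. Take the least integer $k\ge0$ with $w(T_{6k+6})\le2w(T_{6k})$. Then $k\le\log_2N$. At most $6w(T_{6k})$ arcs have heads in $T_{6k+6}$, and Dijkstra's method reads only these. Lemma 5 gives $X=T_t$ with $t\in[6k,6k+6]$. By (5), all prices in $X$ are at least $\frac14$, so $s_d\le80w_d$. ∎

**Lemma 10** Suppose no node is poor. For a closing move with ends in $i$ and $j$, we can find the least tight set $X^*$ in time $|X^*|N^{o(1)}$, or learn in time $LN^{o(1)}$ that there is none.

*Proof:* Multiplying recorded values by 1.05 gives estimates with $s\le\hat s\le1.1s$ and $1+r\le\hat r\le1.1(1+r)$. Put $H(X)=\hat s(X)+\hat r(\mathrm{in}(X))$. By (4) and (6),
$$Lh(X)\le H(X)\le1.1\big(Lh(X)+3w(X)\big)\le1.2\,Lh(X).$$
Each node keeps its entering arcs in a search tree ordered by $\hat r$, with subtree sums and counts.

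For $k=2,4,8,\dots$, ending with the first $k\ge L$, define the following graph. Call an arc *large* if $\hat r\ge L/(20k)$. For a node $d$ with large entering arcs $e_1,\dots,e_q$, take:

- a path $d^0\to\dots\to d^q$, with capacities $2L$;
- for each $a$, an arc of capacity $\hat r(e_a)$ from $d^{a-1}$ to the first vertex of the path of the tail of $e_a$;
- an arc $d^q\to t$, whose capacity is $\hat s_d$ plus the sum of $\hat r$ over the other arcs entering $d$.

Add arcs $z\to i^0$ and $z\to j^0$ of capacity $2L$. The graph is not constructed; the search trees answer each request in time $O(\log N)$.

Suppose $|X^*|\le k$. Then $X^*$ spans at most $6k$ arcs, and at most $24k$ large arcs enter it. So $z$ and the paths of $X^*$ form a cut with at most $32k$ vertices. Its capacity is at most $H(X^*)+6k\cdot L/(20k)\le1.5L$.

Conversely, a cut of capacity less than $2L$ contains $i^0$ and $j^0$, and with each $d^0$ it contains the whole path of $d$. The nodes $d$ with $d^0$ in the cut form a set $X$ with $H(X)<2L$. Since $h$ is integer, $X$ is tight.

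Apply Lemma 6 with $K=32k$ and $\Lambda=L$, and let $R=\{i,j\}\cup\{d:d^0\in S\}$. If $|X^*|\le k$, then $R$ contains a tight set and hence contains $X^*$. Find the least minimizer of $h$ over $\{i,j\}\subseteq X\subseteq R$, and stop if its value is 1. Arcs of positive capacity have signed heads, so this is a minimum cut problem of size $O(k)$. Summing over $k$ gives the time bounds. ∎

**Lemma 11** The steps are well defined. If $D_0$ is the value of $D$ at the start, then at Step 2

$$\text{(7)}\qquad D_0-2\nu\ \le\ \beta(\mathcal N)+\omega\ \le\ D_0-\nu .$$

*Proof:* We claim that $h\ge0$ whenever Step 1 begins. This is clear after Step 0. Before Steps 3 and 4, (6) holds. Step 3(b) lowers $h$ by 2 only on sets containing both ends of the move, and those had $h\ge2$.

In Step 3(a), the new cluster has stock $s(X)$ and the other stocks are unchanged. By (4), every residual entering $X$ is at most $L$, so the new leaving residuals are positive. In Step 4, the arc used has residual at least $L\ge3200$. After either step all stocks are at least $38w_d$, so (6) still holds. This proves the claim.

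When the loop of Step 1 ends, (6) holds in the remaining network. There a cluster $B$ has $h(\{B\})$ equal to its former supply minus twice the number of its links to $Z$. So every remaining cluster is unspent and has no link to $Z$. Thus $Z$ is closed and Lemma 8 applies. Its saturations produce exactly the supplies left by detaching. No edge on the boundary of a remaining cluster has changed, so it is still a cluster.

Finally, only Step 3(b) changes $\beta(\mathcal N)+\omega$, and it lowers this sum by 1 or 2. ∎

**Lemma 12** Let $W$ be the total weight detached so far. Then $W\le5N+L\nu$. Before the final release, $\omega\le81W/L$. The phase takes time $N^{1+o(1)}$.

*Proof:* Vertices become signed at most $N+W$ times. Links are created or given new bounds only when one of their ends becomes signed, or passes from signed into a cluster. The newly set residuals are non-negative. So a charge of $P\ge12(1+\ln Q)$ for each signing pays for all links. The costs of the stocks change as follows.

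- Step 0 introduces at most $80PN$.
- Step 3(a) adds nothing, since $\pi$ is subadditive.
- Step 3(b) adds at most $2PL$, since prices are at most 1.
- Step 4 adds at most $P$. The new node has $\pi=\frac12$, and the rich node gives up 3200 units at prices at most $1/6400$.
- Detaching $X$ removes at least $20Pw(X)$, because $s_d\le80w_d$ in $X$. It adds at most $Pw(X)$ at the other nodes, because the proof of Lemma 5 bounds the sum of the positive entering residuals.

Balancing does not raise $\Phi$. Therefore
$$0\le\Phi\le80PN+2P(N+W)+2PL\nu-19PW,$$
which gives $W\le5N+L\nu$. By (4) and Lemma 9, a set has $Lh(X)\le81w(X)$ when it is detached. The values $h(X)$ in one execution of Step 1 add up to $h(Z)$. This bounds $\omega$.

Since $\nu\le\lceil F/C\rceil$, we have $L\nu=O(N)$ and $W=O(N)$. Shrinking $X$ lowers the number of nodes by $|X|-1\ge|X|/2$. So the shrunk sets contain $O(N)$ nodes in all. Lemmas 8, 9 and 10 therefore cost $N^{1+o(1)}$ altogether.

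In shrinking, a heaviest node keeps its name. We re-examine and reinsert the edges at signed vertices of $X$ and at vertices of the other nodes of $X$. A vertex is handled $O(\log N)$ times between signing and release. We keep lists of closing moves, of growing moves at each node, of poor nodes, and of rich nodes having a growing move. These lists and the search trees cost $O(\log N)$ for each re-examined edge or changed record.

Thus there are $O(N\log N)$ operations on the fractional flow, and the rises of $\Phi$ total $O(PN)$. Lemma 4 applies with $M=O(N\log N)$. ∎

**Theorem 1** On a small instance with $1\le F\le N$, a phase takes deterministic time $N^{1+o(1)}$. If it succeeds, it lowers $D$, measured with the original $b$, by at least $F/C$. If it fails, the starting solution has gap less than $F$.

*Proof:* On success, all defects are zero for the changed $b$. For the original $b$, then, $D\le\omega\le D_0-\nu$ by (7).

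Suppose the phase fails. Apply Lemma 5 on the interval $[0,3]$, with $T$ the set of nodes that are not rich. We get a set $Y\supseteq T$ with $r(\mathrm{in}(Y))\le N$. By (5), its prices are at least
$$(40/6402)^2-8/P>(40/12800)^2 .$$
So $s(Y)\le12800N$, and $h(Y)\le12801N/L$. Add to $Y$ every cluster linked to it. This only lowers $h(Y)$, and makes $Y$ closed. Saturate the arcs entering $Y$, which creates no closing or growing move.

Consider a move that takes from a node of $\mathcal N\setminus Y$. It is not closing. It is not growing, because that node is rich. It does not give to $Y$, because no capacity enters $Y$. Hence it gives to a signed vertex of $\mathcal N\setminus Y$.

Let $\sigma$ consist of the signs in $\mathcal N\setminus Y$, and be 0 elsewhere. Let $\mathcal B$ be the clusters in $\mathcal N\setminus Y$. By the preceding paragraph, no move lowers $\sigma^Ty$, so $x_e=\hat x_e$ whenever $\gamma_e\ne0$. Each $e\in\delta(B)$ admits a move, since $l_e<u_e$. That move takes from $B$, so $\gamma_e\ne0$. Also $b(B)+x(\delta(B))$ is odd, since $B$ can be opened with a single unit of defect. Thus $(\sigma,\mathcal B)$ is a barrier for the changed $b$, and its value is $\beta(\mathcal N)-h(Y)$.

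Lemma 2 gives $D^*\ge\beta(\mathcal N)-h(Y)-\omega$ for the original $b$. Now $\nu<F/C$ and $N/L\le F/C$. By (7) and Lemma 12,

$$\text{(8)}\qquad D_0-D^*\ \le\ 2\nu+2\omega+h(Y)\ \le\ 164\,\nu+13611\,N/L\ <\ F .\qquad ∎$$

## 7. Integer Programming in an Undirected Graph

**Theorem 2** Let the absolute values in each column of the integer matrix $A$ sum to 1 or 2. An optimal solution of (1), and a barrier of value $D^*$, can be found deterministically using:

- one maximum flow in a network of size $O(m)$ with capacities $O(mU)$;
- $O(m)$ arithmetic operations on integers of $O(\log mU)$ bits;
- further time $m^{1+o(1)}$, independent of $U$.

The total time is $m^{1+o(1)}\log U$.

*Proof:* Apply Lemma 3, and let $F$ be the largest power of two not exceeding $m$. The gap is less than $2F$. Run phases, each starting with the right-hand side of the small instance. After a success, keep the new solution. After a failure, keep the old one and halve $F$. The gap stays below $2F$, so each value of $F$ has at most $2C$ successes. A failure with $F=1$ proves optimality. There are $O(\log m)$ phases.

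To get the barrier, repeat the reduction of Lemma 3 about the optimal solution, and run one phase with $F=1$. It must fail. By (8), the non-negative integers $\nu$, $\omega$ and $h(Y)$ are all 0. Hence $b$ is unchanged, $Y$ is empty, and the nodes form a barrier of value $D(0)$ for the small instance.

Conditions (a)–(c) of Lemma 2 now hold at $x=0$. They show that $|\hat x_e|\le1<N$ whenever $\gamma_e\ne0$, so no artificial bound is used. They also show that a vertex whose $b_v$ was clipped lies in no $B$, and has $\sigma_v=\operatorname{sign}b_v$. So we may restore the bounds and right-hand sides, and we still have a barrier satisfying (a)–(c).

The path edges of Lemma 3 have no bounds, so $\gamma_e=0$ on them. Therefore all copies of a vertex have the same $\sigma$, and they lie all in one set of $\mathcal B$ or all in none. Identifying the copies and undoing the translation gives the required barrier. ∎

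**Theorem 3** Within the bounds of Theorem 2, we can find an optimal solution of (J), a set $K$ of edges and an integer $k$ with the following properties. Every integer feasible solution of (J) satisfies
$$\sum_{e\in K}x_e\le k,$$
and the solution found is optimal for the linear relaxation of (J) with this one inequality adjoined.

*Proof:* Solve (1) with $l=0$. If $y_v<0$, then since $b_v\ge0$, some positive variable has coefficient $+1$ in row $v$. Lower it until it or $y_v$ reaches 0. No defect decreases, and $D$ does not increase. After $O(m)$ such changes $y\ge0$. Thus (J) has optimum $D^*$, and we have an optimal solution.

Take the barrier of Theorem 2. No $\delta(B)$ contains a slack, for it would have $\gamma_e=0$. Let $K_B$ consist of the edges with both ends in $B$ and the edges of $\delta(B)$ with $\hat x_e=u_e$. Adding the equations of $B$ gives, for every real feasible point,
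$$\theta_B=b(B)+\hat x(\delta(B))-2x(K_B).$$
The sets $K_B$ are disjoint. Let $K$ be their union, and put
$$k=\tfrac12\sum_B\big(b(B)+\hat x(\delta(B))-1\big).$$
The inequality $x(K)\le k$ says that $\sum_B(\theta_B-1)\ge0$. It holds at integer points because each $\theta_B\ge1$. By (2), it forces $\sum_v y_v\ge D^*$ at real points. ∎

## 8. The Degree-Constrained Subgraph Problem

In the first corollary, a subgraph may use an edge $e$ up to $u_e$ times. All data are integers, with $m$ and $U$ as before.

**Corollary 1** In deterministic time $m^{1+o(1)}\log U$ we can find a subgraph with the greatest number of edges subject to degrees at most $b_v$. In the same time we can find a subgraph with every degree in a prescribed interval $[a_v,b_v]$, or learn that there is none.

*Proof:* Without slacks, (J) has $\sum y_v=\sum b_v-2\sum x_e$. For the second problem, give each $v$ with $a_v<b_v$ a slack with coefficient $+1$ and upper bound $b_v-a_v$. The subgraph exists exactly when the optimum is 0. ∎

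The next problem is equivalent to the maximum integer skew-symmetric flow problem [9].

**Corollary 2** Let $A$ be as in Theorem 2, let $u$ be finite, and let $z$ be a vertex. An integer $x$ maximizing $(Ax)_z$, subject to $0\le x\le u$ and $(Ax)_v=0$ for $v\ne z$, can be found deterministically in time $m^{1+o(1)}\log U$.

*Proof:* Solve (1) with $b_z=2mU$ and $b_v=0$ elsewhere. Lemma 1, applied repeatedly from $x=0$, shows that some optimal solution has defect only at $z$. So the maximum is $2mU-D^*$. Solve (1) again with this number as $b_z$. ∎

**Corollary 3** Let $q_v$ be integer costs with $0\le q_v\le U'$, where $U'\ge2$. Then (J) with the objective $\sum q_vy_v$ can be solved deterministically in time $m^{1+o(1)}\log U\log U'$.

*Proof:* By Lemma 1, every feasible $y$ is coordinatewise at least some feasible $y$ of sum $D^*$. So we may impose (a)–(c) of Lemma 2 for the barrier of Theorem 2.

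The vertices with $\sigma_v=0$ that lie in no $B$ then have $y_v=0$. All edges joining them to other vertices are fixed. On this part we keep the solution of Theorem 3.

Multiply the equation of each signed vertex by $\sigma_v$. For $e\in\delta(B)$ use the variable $t_e=|x_e-\hat x_e|$, and replace the equations of $B$ by
$$y(B)+t(\delta(B))=1.$$
Treat $y(B)$ as one variable, of cost $\min_{v\in B}q_v$. Each remaining column has at most one $+1$ and at most one $-1$. This is a minimum-cost flow problem, and it is a relaxation of the restricted program. Solve it by Fact A.

Each $B$ comes from a cluster of the last phase, with boundary values $\hat x$. If some $t_e=1$ on $\delta(B)$, open $B$ with no defect. Otherwise open it with defect $+1$ at a cheapest vertex. By Lemma 7, this extends the optimal flow to a solution of (J) with the same cost. ∎
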